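# The accuracy attainable by averaging restorations of chopped and nodded images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertero, Boccacci, Di Benedetto and Robberto proposed to reduce the artifacts in restored chopped and nodded images by averaging non-negative restorations obtained with several chopping amplitudes. We determine how far this strategy can go. Consider a column of $N$ pixels, noise-free data, amplitudes between $N/q$ and $N$, and a weighted mean with weights fixed in advance. For $q\ge3$ and $N\ge Cq$, the worst-case relative error after removal of an affine trend is at least of order $(\log\log q/q)^{1/2}$, however many amplitudes are used. This holds for the limit of the projected Landweber method started at zero, and for every rule returning a non-negative solution whose norm on each residue class is within a fixed factor of the least possible. If also $N\ge q^{2+\delta}$, the primes between $N/q$ and $2N/q$ attain this order. Under the same conditions the best order for averaged generalized solutions is $\log\log q/q$.

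## 1. Introduction

A ground-based telescope working in the thermal infrared removes the background by comparing each point of the sky with two displaced points. If the displacement, or *chopping amplitude*, is $K$ pixels, one column of the detector records

$$(A_Kf)(n)=-f(n-K)+2f(n)-f(n+K),\qquad n\in I. \tag{1}$$

Here $f\ge0$ is the brightness distribution and $I$ is the *observation region*, which consists of $N$ consecutive pixels.

Bertero, Boccacci, Di Benedetto and Robberto [1] showed that $A_K$ has a null space of dimension $2K$ and a condition number growing like $(N/K)^2$. Control of the noise therefore calls for a restriction $N/K\le q$. They restored $f$ by the projected Landweber method and found ghosts and jumps at positions depending on $K$. Their remedy was to observe with several amplitudes, as Beckers [2] had suggested, to restore each image separately, and to take the mean. With $K=17,23,29,37$ the pictures improved, but the error was usually no smaller than that of the best single restoration. The best choice of amplitudes was left open.

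Later work applied the method to real data and classified its artifacts [3], exploited periodic boundary conditions [4], treated small amplitudes in the presence of noise [5], and introduced framelet regularization [6]. A related design problem, the choice of two coprime shifts minimizing path lengths in wavefront sensing, is solved in [7]. To our knowledge, the accuracy attainable by the averaging strategy has not been bounded from either side.

We find its exact order in the worst case, for weights chosen before the observation. Apart from an affine trend, which is invisible to every amplitude, the smallest attainable relative error has order

$$\Big(\frac{\log\log q}{q}\Big)^{1/2}\ \text{ for non-negative restorations},\qquad \frac{\log\log q}{q}\ \text{ for generalized solutions}. \tag{2}$$

The non-negative restorations allowed are those of definition 2.1, which include both considered in [1]. The lower bounds require $N\ge Cq$ and the upper bounds require $N\ge q^{2+\delta}$. In particular, once the conditioning is fixed, neither finer sampling nor more amplitudes can drive the error to zero. The preference for prime amplitudes in [1] turns out to be justified.

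The main step is the lower bound for non-negative restorations. These are nonlinear, and we have no formula for the Landweber limit. We use objects with equally spaced dark pixels, for which positivity alone fixes enough of the restoration to estimate its correlation with a Ramanujan sum. The upper bounds reduce to the large sieve with prime moduli. There we follow the method of Wolke [8], as presented by Baier [9], with a refinement that replaces the double logarithm of the moduli by that of $q$.

Section 2 defines the rules and the error. Section 3 gives an elementary example, which also covers early stopping and medians. Section 4 proves the sharp lower bound and section 5 the matching upper bound. Section 6 treats the generalized solution, and section 7 discusses the scope of the results. A counting argument is given in the appendix.

## 2. Properties of the restoration rules

Throughout, $q\ge3$ is real and $N\ge q$. The letters $C$ and $c$ denote positive constants, absolute unless a subscript shows a dependence. We write $e(x)=\exp(2\pi ix)$, and $\varphi$ is Euler's function. The letter $p$ always denotes a prime.

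We place the origin at the centre of the field and put, for $1\le K\le N$,

$$I=\mathbb Z\cap(-N/2,\,N/2],\qquad I_K=\mathbb Z\cap(-N/2-K,\,N/2+K].$$

An *object* is a non-zero vector $f\ge0$ on $I_N$, a set of $3N$ pixels. The image $A_Kf$ depends only on the values on $I_K$. The Euclidean norm on a set $S$ is written $\|\cdot\|_S$, and the subscript is omitted for the whole domain of a vector.

A *$K$-chain* is the intersection $\Gamma$ of $I_K$ with a residue class modulo $K$. It has exactly two points outside $I$, one on each side, and $N/K\le|\Gamma|\le N/K+3$. The equations (1) decouple along the chains. The null space of $A_K$ consists of the vectors that are affine on each chain [1, section 2].

**Lemma 2.1.** *If $a(n)=\alpha+\beta n/N$ and $\Gamma$ is a $K$-chain, then*

$$\alpha^2+\beta^2\le C\frac KN\|a\|_\Gamma^2,\qquad \alpha^2+\beta^2\le \frac CN\|a\|_I^2 .$$

*Proof.* Let $m=|\Gamma|$ and let $n_0$ be the midpoint of $\Gamma$. Then $|n_0|\le N/2$ and $(m-1)K>N$. Hence

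$$\|a\|^2_\Gamma=m\Big(a(n_0)^2+\frac{\beta^2K^2(m^2-1)}{12N^2}\Big)\ge\frac NK\Big(a(n_0)^2+\frac{\beta^2}{12}\Big),$$

which gives the first inequality. The same identity with spacing $1$ and $m=N$ gives the second. □

**Definition 2.1.** Let $B\ge1$. A *non-negative rule with constant $B$* is a family $R$ of maps $R_K:\mathbb R^I\to\mathbb R^{I_K}$ such that, for every $f\ge0$, the vector $u_K=R_K(A_Kf)$ satisfies

* (i) $u_K\ge0$;
* (ii) $A_Ku_K=A_Kf$;
* (iii) $\|u_K\|_\Gamma\le B\|f\|_\Gamma$ for every $K$-chain $\Gamma$.

No continuity is assumed. The non-negative solution of minimal norm is such a rule with $B=1$, since it minimizes the norm on each chain.

The projected Landweber iteration for the data $g=A_Kf$ is

$$u^{(0)}=0,\qquad u^{(k+1)}=P_+\big[u^{(k)}+\tau A_K^T(g-A_Ku^{(k)})\big],\qquad 0<\tau<2/\|A_K\|^2, \tag{3}$$

where $P_+$ takes the positive part. On each chain the iteration map is non-expansive and fixes $f$, so $\|u^{(k)}-f\|_\Gamma\le\|f\|_\Gamma$. Every iterate therefore satisfies (i) and (iii) with $B=2$. The iterates converge to a non-negative solution of $A_Ku=g$ [10], so their limit is a non-negative rule with $B=2$.

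**Remark 2.1.** If $f$ is constant on a $K$-chain $\Gamma$, then $u_K=0$ on $\Gamma$. Indeed, replacing $f$ by zero on $\Gamma$ leaves $A_Kf$ unchanged, and (iii) applies to the new vector.

A *scheme* is a probability vector $w=(w_K)$ on the integers $K\in[N/q,N]$. We write $w(\cdots)$ for the total weight of the amplitudes satisfying a condition. The averaged restoration is $\bar u=\sum_Kw_Ku_K$, considered on $I$. Its relative error and its worst-case error are

$$\varrho(f)=\min_{a\ \mathrm{affine}}\frac{\|f-\bar u-a\|_I}{\|f\|},\qquad E(R,w)=\sup_f\varrho(f). \tag{4}$$

The error on the observation region used in [1] removes only an offset and divides by $\|f\|_I$. It is at least $\varrho(f)$, so our lower bounds apply to it as well.

## 3. A dark cloud on a bright background

A first obstruction comes from a single dark patch. The argument does not use (ii), so it applies to (3) with any stopping criterion.

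**Proposition 3.1.** *Let $N\ge40Bq$. There is an object $f$ such that, for every rule satisfying* (i) *and* (iii) *and every scheme,*

$$\varrho(f)\ge\frac1{16\sqrt{Bq}} .$$

*The same holds if $\bar u$ is replaced by a pixelwise weighted median of the $u_K$.*

*Proof.* Choose an integer $m\equiv N\pmod 2$ with $N/(20Bq)\le m\le N/(10Bq)$. Let $H$ consist of the $m$ central pixels of $I$, and let $f=1-1_H$.

By remark 2.1, $u_K$ vanishes on all but at most $m$ chains. On each remaining chain its sum is at most $B|\Gamma|\le2Bq$, by (iii) and the Cauchy–Schwarz inequality. Let $\tilde u$ be the mean or a median. Then $0\le\tilde u\le2\bar u$ by Markov's inequality, so $\sum_I\tilde u\le4Bqm$.

The vector $\psi=1_H-m/N$ is orthogonal on $I$ to the affine functions, and $\|\psi\|_I\le\sqrt m$. Therefore

$$\langle\tilde u-f,\psi\rangle=\langle1_H+\tilde u,\psi\rangle\ge m-\frac mN(m+4Bqm)\ge\frac m2 .$$

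Since $\|f\|^2\le3N$, the relative error is at least $(m/12N)^{1/2}\ge(240Bq)^{-1/2}$. □

## 4. The sharp lower bound

The order $q^{-1/2}$ cannot be attained. The additional loss comes from the arithmetic of the amplitudes.

**Theorem 4.1.** *Let $q\ge3$ and $N\ge C_Bq$. For every non-negative rule $R$ with constant $B$ and every scheme $w$,*

$$E(R,w)\ge c_B\Big(\frac{\log\log q}q\Big)^{1/2}.$$

*An error of this size occurs for an object equal to $0$ on an arithmetic progression and to $1$ elsewhere.*

We use Bertrand's postulate and the following classical estimates, valid for $x\ge1$ and $y\ge2$ (see [11, chapters 2 and 3]):

$$\prod_{p\le y}p\le4^y,\qquad\prod_{p\le y}\Big(1-\frac1p\Big)\le\frac1{\log y}, \tag{5}$$

$$\#\{1<b\le x:\ b\text{ has no prime factor}\le y\}\le\frac{Cx}{\log y}. \tag{6}$$

Fix a smooth real even function $\chi$, supported in $[-1,1]$, whose Fourier transform $\hat\chi(z)=\int\chi(x)e(-xz)\,dx$ is non-negative everywhere and at least $1$ on $[-1,1]$. A suitable multiple of the convolution square of a narrow even bump has these properties.

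Let $\eta\in(0,1/4]$ be a constant depending only on $B$, to be chosen below, and assume $N\ge2q/\eta^2$. Put

$$M=\eta N,\qquad\ell_K=M/K\le q .$$

For each integer $d$ with $2\le d\le2q$, define an object and a test vector by

$$H_d=\{h\in d\mathbb Z:|h|\le\eta M\},\qquad f_d=1-1_{H_d},\qquad\psi_d(n)=\chi(n/M)\,r_d(n). \tag{7}$$

Here $r_d(n)=\sum_be(bn/d)$, with $b$ running over the reduced residues modulo $d$, is the Ramanujan sum. It is real, and $\psi_d$ is supported in $I$. Since $d\le\eta M$, we have

$$\eta M/d\le|H_d|\le3\eta M/d. \tag{8}$$

Let $u_K=R_K(A_Kf_d)$, and set

$$v_K=u_K+1_{H_d}=1-(f_d-u_K),\qquad Y_K(d)=\frac{\langle v_K,\psi_d\rangle}{\eta M},\qquad E_0=\max_{2\le d\le2q}\varrho(f_d).$$

The next lemma says that certain amplitudes contribute a fixed positive amount to the correlation, and that the others can cancel very little of it.

**Lemma 4.1.** *Let $\varepsilon=1/200$. If $\eta$ is small enough in terms of $B$, the following hold for $2\le d\le2q$ and $N/q\le K\le N$.*

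* (a) *$Y_K(d)\ge-\varepsilon\min\{1,(d/\ell_K)^2\}$.*
* (b) *If $d$ is prime, and $\ell_K\le d$ or $d\mid K$, then $Y_K(d)\ge1/16$.*
* (c) *Suppose that $y\ge2$, that every prime $p\le y$ divides $d$, that $(K,d)=1$ and that $\ell_K\le d$. Then $Y_K(d)\ge-\varepsilon/\log y$. If also $\ell_K>d/2$, then $Y_K(d)\ge1/4-\varepsilon/\log y$.*

*Moreover, with a constant $C_1$ depending only on $B$,*

$$\sum_Kw_KY_K(d)\le C_1E_0\sqrt{\varphi(d)}+\varepsilon\Big(\frac d{2q}\Big)^2. \tag{9}$$

*Proof.* We first describe $v_K$. By (ii) it is affine on each chain, and by remark 2.1 it vanishes on the chains that miss $H_d$.

Let $\Gamma$ contain a point $h\in H_d$, and write $v_K(n)=\alpha+\beta n/N$ on $\Gamma$. This function is non-negative at both ends of $\Gamma$, hence at $\pm N/2$. Thus $|\beta|\le2\alpha$. Since $v_K(h)\ge1$, it follows that $\alpha\ge1/2$. Also $\|1-v_K\|_\Gamma\le(B+1)|\Gamma|^{1/2}$, so lemma 2.1 gives $\alpha\le CB$. In summary,

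$$v_K(n)=\alpha(1+sn/N)\ \text{ on }\Gamma,\qquad\tfrac12\le\alpha\le CB,\qquad|s|\le2. \tag{10}$$

Next we compute the contribution of $\Gamma$. Put

$$t=\frac d{(K,d)},\qquad U=\frac t{\ell_K},\qquad\kappa=\frac{\varphi(d)/d}{\varphi(t)/t}\le1,$$

and let $F(x)=\chi(x+x_0)\,(1+s\eta(x+x_0))$, where $x_0=h/M$.

Reduction modulo $t$ maps the units modulo $d$ onto the units modulo $t$, with fibres of equal size. As $d\mid h$, this gives $r_d(h+jK)=r_t(j)\varphi(d)/\varphi(t)$. Poisson summation then yields

$$\sum_{n\in\Gamma}v_K(n)\psi_d(n)=\alpha\frac{\varphi(d)}{\varphi(t)}\sum_{j\in\mathbb Z}F(j/\ell_K)\,r_t(j)=\alpha\frac{\kappa d}U\sum_{b\in\mathbb Z,\ (b,t)=1}\hat F(b/U). \tag{11}$$

The term $b=0$ is present exactly when $t=1$.

Since $|x_0|\le\eta$, the function $F-\chi$ is supported in $[-2,2]$, and it is $O(\eta)$ together with its first three derivatives. Hence $|\hat F(z)-\hat\chi(z)|\le C\eta\min\{1,|z|^{-3}\}$. For small $\eta$ we obtain

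$$\operatorname{Re}\hat F(z)\ge\tfrac12\quad(|z|\le1),\qquad\operatorname{Re}\hat F(z)\ge-C\eta|z|^{-3}\quad(|z|>1).$$

So (11) is at least $(\kappa d/U)(T_+/4-CB\eta T_-)$, where

$$T_+=\#\{b:|b|\le U,\ (b,t)=1\},\qquad T_-=\sum_{|b|>U,\ (b,t)=1}(U/|b|)^3 .$$

The number of chains that meet $H_d$ is $\min\{|H_d|,K/(K,d)\}$, and $K/(K,d)=MU/d$. By (8), this number lies between $(M/d)\min\{\eta,U\}$ and $3\eta M/d$. Summing over these chains gives

$$Y_K(d)\ge\frac\kappa4\min\Big\{1,\frac U\eta\Big\}\frac{T_+}U-CB\eta\,\frac{T_-}U. \tag{12}$$

For every $U>0$ we have $T_-/U\le C\min\{1,U^2\}$. Since $U\le d/\ell_K$, this proves (a) for small $\eta$. It also shows that the subtracted term in (12) is at most $\varepsilon$.

For (b), suppose first that $d\mid K$. Then $t=1$, $\kappa\ge1/2$ and $T_+=2\lfloor U\rfloor+1\ge\max\{1,U\}$. If instead $d\nmid K$ and $\ell_K\le d$, then $t=d$, $\kappa=1$, $U\ge1$ and $T_+\ge\lfloor U\rfloor\ge U/2$. In both cases the first term of (12) is at least $1/8$, and (b) follows.

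In case (c) we have $t=d$, $\kappa=1$ and $U\ge1$. Each $|b|$ occurring in $T_-$ exceeds $1$ and has no prime factor $\le y$. Applying (6) to the ranges $2^jU<|b|\le2^{j+1}U$ gives $T_-\le CU/\log y$. If $\ell_K>d/2$, then $U<2$ and $T_+=2$, so the first term of (12) is at least $1/4$. This proves (c).

It remains to prove (9). Let $v=\sum_Kw_Kv_K=1-(f_d-\bar u)$ on $I$, and let $a$ be its least-squares affine fit. Then $\|v-a\|_I\le E_0\sqrt{3N}$. The sum of $r_d^2$ over a period is $d\varphi(d)$, so $\|\psi_d\|^2\le CM\varphi(d)$. Consequently

$$\frac{|\langle v-a,\psi_d\rangle|}{\eta M}\le C\eta^{-3/2}E_0\sqrt{\varphi(d)} .$$

By (10) we have $0\le v\le CB$ on $I$, so the coefficients of $a$ are $O(B)$ by lemma 2.1. With $G(x)=a(Mx)\chi(x)$, Poisson summation gives

$$\langle a,\psi_d\rangle=M\sum_{(b,d)=1}\hat G(Mb/d).$$

Here $b\ne0$, because $d\ge2$. Using $M\ge2q/\eta$ we find, for small $\eta$,

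$$\frac{|\langle a,\psi_d\rangle|}{\eta M}\le\frac{CB}\eta\Big(\frac dM\Big)^3\le CB\eta^2\Big(\frac d{2q}\Big)^3\le\varepsilon\Big(\frac d{2q}\Big)^2 .$$

This proves (9). □

We now fix $\eta$. Prime values of $d$ show that an accurate scheme gives little weight to large amplitudes and to amplitudes with a small prime factor.

**Lemma 4.2.** *With $C_2=46C_1$,*

$$w(\ell_K\le x)\le C_2E_0\sqrt x\quad(x\ge1),\qquad w(p\mid K)\le C_2E_0\sqrt p\quad(p\le2q).$$

*Proof.* Let $D=\sup_{x\ge1}w(\ell_K\le x)/\sqrt x$. Since every $\ell_K\le q$, we have $q^{-1/2}\le D\le1$, and the supremum may be restricted to $x\le q$. For $p\le2q$,

$$\sum_{\ell_K>p}w_K\Big(\frac p{\ell_K}\Big)^2\le\sum_{j\ge0}4^{-j}D\sqrt{2^{j+1}p}\le3D\sqrt p,\qquad\Big(\frac p{2q}\Big)^2\le D\sqrt p .$$

Inserting (a) and (b) into (9), with $d=p$, gives

$$w(\ell_K\le p\ \text{ or }\ p\mid K)\le16(C_1E_0+4\varepsilon D)\sqrt p. \tag{13}$$

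For $1\le x\le q$ choose $p\in[x,2x]$. Then (13) yields $D\le16\sqrt2\,(C_1E_0+4\varepsilon D)$. Since $64\sqrt2\,\varepsilon<1/2$, we get $D\le46C_1E_0$, which is the first assertion. Substituting this into (13) gives the second. □

*Proof of theorem 4.1.* Lemma 4.2 with $x=q$ gives $E_0\ge1/(C_2\sqrt q)$. This settles any bounded range of $q$, so we may take $q$ large in terms of $B$.

Put $\Lambda=\log\log q$. We may assume $E_0\le(\Lambda/q)^{1/2}$, since otherwise there is nothing to prove. Below, $o(1)$ tends to zero as $q\to\infty$, uniformly in $N$, $R$ and $w$ for fixed $B$.

Let $y=\frac13\log q$ and $W=\prod_{p\le y}p$. By (5), $W\le\sqrt q$. Define

$$\mathcal D=\{2^jW:\ j\ge0,\ \ q/\Lambda^2\le2^jW\le2q\}.$$

The intervals $(d/2,d]$ with $d\in\mathcal D$ cover $[q/\Lambda^2,q]$. Also $|\mathcal D|=O(\log\Lambda)$, whereas $\log y=\Lambda-\log3$.

Call $K$ *rough* if it has no prime factor $\le y$. Lemma 4.2 gives

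$$w(K\text{ is not rough})\le C_2E_0y^{3/2}\le q^{-1/3},\qquad w(\ell_K<q/\Lambda^2)\le C_2\Lambda^{-1/2}. \tag{14}$$

A rough $K$ is coprime to every $d\in\mathcal D$. Use (c) for $d\ge\ell_K$, and use (a) for $d<\ell_K$, where the bounds form a geometric series. This gives

$$\sum_{d\in\mathcal D}Y_K(d)\ge\frac14\,1_{\{\ell_K\ge q/\Lambda^2\}}-\frac{\varepsilon|\mathcal D|}{\log y}-\frac43\varepsilon .$$

For any other $K$, the sum is at least $-\varepsilon|\mathcal D|$ by (a). Averaging over $K$ and using (14), we obtain

$$\sum_{d\in\mathcal D}\sum_Kw_KY_K(d)\ge\frac14-\frac43\varepsilon-o(1). \tag{15}$$

On the other hand, $\varphi(d)\le d/\log y$ for $d\in\mathcal D$ by (5), and $\sum_{d\in\mathcal D}\sqrt d\le5\sqrt q$. By (9), the left side of (15) is therefore at most

$$5C_1E_0\Big(\frac q{\log y}\Big)^{1/2}+\frac43\varepsilon .$$

For large $q$ it follows that $E_0\ge(40C_1)^{-1}(\log y/q)^{1/2}\ge c_B(\Lambda/q)^{1/2}$. □

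**Remark 4.1.** Lemma 4.2 with $p=2$ gives $E(R,w)\ge c_B\,w(K\text{ is even})$ when $N\ge C_Bq$. Equal weights on two or more consecutive amplitudes thus leave a worst-case error that does not tend to zero as $q$ grows.

## 5. An optimal choice of the amplitudes

Let $P_K$ be the orthogonal projection of $\mathbb R^{I_K}$ onto the null space of $A_K$. Let $\mathcal G$ be the space of vectors supported in $I$ and orthogonal to the affine functions. For a scheme $w$, define

$$\lambda(w)=\max\Big\{\sum_Kw_K\|P_K\psi\|^2:\ \psi\in\mathcal G,\ \|\psi\|=1\Big\}.$$

**Lemma 5.1.** *Every non-negative rule with constant $B$ satisfies $E(R,w)\le(B+1)\lambda(w)^{1/2}$.*

*Proof.* The distance on $I$ from $f-\bar u$ to the affine functions is the maximum of $\langle\psi,f-\bar u\rangle$ over unit vectors $\psi\in\mathcal G$. On $I_K$, the vector $f-u_K$ lies in the null space of $A_K$ and has norm at most $(B+1)\|f\|$. Hence

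$$\langle\psi,f-\bar u\rangle=\sum_Kw_K\langle P_K\psi,f-u_K\rangle\le(B+1)\|f\|\sum_Kw_K\|P_K\psi\|.$$

The last sum is at most $\lambda(w)^{1/2}$ by the Cauchy–Schwarz inequality. □

To estimate $\lambda$ we use the large sieve in the following form [9, lemma 1]. Let $\theta_1,\theta_2,\dots$ be finitely many points of $\mathbb R/\mathbb Z$. Suppose that at most $Z$ of them, counted with multiplicity, lie in any closed arc of length $2/N$. Then, for all coefficients $x_n$,

$$\sum_j\Big|\sum_{n\in I}x_ne(n\theta_j)\Big|^2\le CNZ\sum_{n\in I}|x_n|^2. \tag{16}$$

Put $Q=N/q$ and let $\mathcal P$ be the set of primes in $[Q,2Q]$. The following count is proved in the appendix.

**Lemma 5.2.** *Let $0<\delta\le1$ and $N\ge q^{2+\delta}$. A closed arc of length $2/N$ contains at most $C_\delta|\mathcal P|(\log\log q)/q$ of the fractions $b/p$ with $p\in\mathcal P$ and $1\le b<p$.*

**Theorem 5.1.** *Let $q\ge3$, $0<\delta\le1$ and $N\ge q^{2+\delta}$. Let $w^*$ give equal weights to the primes in $[N/q,2N/q]$. Then $\lambda(w^*)\le C_\delta(\log\log q)/q$. Consequently, for every non-negative rule with constant $B$,*

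$$E(R,w^*)\le C_\delta B\Big(\frac{\log\log q}q\Big)^{1/2}.$$

*Proof.* Let $\psi\in\mathcal G$ be a unit vector. For $i=0,1$ put

$$s_i(\Gamma)=\sum_{n\in\Gamma}(n/N)^i\psi(n),\qquad S_i(\theta)=\sum_{n\in I}(n/N)^i\psi(n)e(n\theta).$$

Write $P_K\psi=\alpha_\Gamma+\beta_\Gamma n/N$ on each $K$-chain $\Gamma$. By lemma 2.1,

$$\|P_K\psi\|^2=\sum_\Gamma\big(\alpha_\Gamma s_0(\Gamma)+\beta_\Gamma s_1(\Gamma)\big)\le C\Big(\frac KN\Big)^{1/2}\|P_K\psi\|\Big(\sum_{i,\Gamma}s_i(\Gamma)^2\Big)^{1/2}.$$

Parseval's identity modulo $K$ gives $\sum_\Gamma s_i(\Gamma)^2=K^{-1}\sum_{b=0}^{K-1}|S_i(b/K)|^2$. Moreover $S_i(0)=0$, because $\psi\in\mathcal G$. Therefore

$$\|P_K\psi\|^2\le\frac CN\sum_{i=0}^1\sum_{b=1}^{K-1}|S_i(b/K)|^2. \tag{17}$$

Average (17) over $K\in\mathcal P$ and apply (16) with lemma 5.2. This bounds $\lambda(w^*)$, and lemma 5.1 completes the proof. □

**Remark 5.1.** At most $r=\lceil q\log N\rceil$ amplitudes are needed. Let $z=C_\delta(\log\log q)/q$ be the proportion in lemma 5.2, with the constant enlarged so that $z\ge1/q$. Draw $r$ primes independently and uniformly from $\mathcal P$, and divide the circle into $N$ equal half-open arcs.

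Each prime has at most one fraction in a given arc, so the count in that arc is binomial with mean at most $rz$. By Chernoff's bound it exceeds $6rz$ with probability at most $2^{-6rz}<1/N$. For some draw, then, no count exceeds $6rz$, and (16) holds with $Z=18rz$. Giving weight $1/r$ to each drawn prime, with multiplicity, yields $\lambda\le Cz$ by (17).

## 6. The generalized solution

The generalized solution is $A_K^\dagger A_Kf=f-P_Kf$. Let $E^\dagger(w)$ be the worst-case error (4) when these solutions are averaged.

**Theorem 6.1.** *Let $q\ge3$. If $N\ge Cq$, every scheme satisfies $E^\dagger(w)\ge c(\log\log q)/q$. If $0<\delta\le1$ and $N\ge q^{2+\delta}$, then $E^\dagger(w^*)\le C_\delta(\log\log q)/q$.*

*Proof.* The error $\sum_Kw_KP_Kf$ is linear in $f$. Splitting a unit vector $\psi\in\mathcal G$ into its positive and negative parts gives

$$\sum_Kw_K\|P_K\psi\|^2=\Big\langle\psi,\sum_Kw_KP_K\psi\Big\rangle\le\sqrt2\,E^\dagger(w).$$

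Let $R$ be the rule of minimal norm. Lemma 5.1 shows that $\sqrt2\,E^\dagger(w)\ge\lambda(w)\ge E(R,w)^2/4$, and theorem 4.1 gives the lower bound.

For the upper bound write $f=a+f_1+f_2$ on $I_N$. Here $a$ is the least-squares affine fit of $f$ on $I$, the vector $f_1$ lies in $\mathcal G$, and $f_2$ vanishes on $I$. Then $\|f_1\|\le\|f\|$, and $\|f_2\|\le C\|f\|$ by lemma 2.1. Since $P_Ka=a$, every unit vector $\psi\in\mathcal G$ satisfies

$$\langle\psi,P_Kf\rangle=\langle P_K\psi,P_Kf_1\rangle+\langle P_K\psi,f_2\rangle .$$

A chain has only two points outside $I$. By lemma 2.1, the part of $P_K\psi$ outside $I$ therefore has norm at most $C(K/N)^{1/2}\|P_K\psi\|$. For $K\in\mathcal P$ we have $K/N\le2/q$. Averaging and applying the Cauchy–Schwarz inequality, we get

$$E^\dagger(w^*)\le\lambda(w^*)+C\big(\lambda(w^*)/q\big)^{1/2}.$$

Theorem 5.1 now gives the result. □

## 7. Concluding remarks

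Theorems 4.1, 5.1 and 6.1 establish both orders in (2) for $N\ge\max\{C_Bq,q^{2+\delta}\}$. No change of solver within definition 2.1 can improve the first order.

In the worst case, the non-negative rules lose a square root against the generalized solution. This does not conflict with the advantage of positivity on the examples of [1], since our unfavourable objects are dark features on a bright background. Condition (iii) matters here: adding a large constant to the generalized solution makes it non-negative without changing (4).

The lower bounds are a cost of restoring the images separately. Two coprime amplitudes with $2(K_1+K_2)\le N$ already determine $f$ on $I$ up to an affine function. To see this, take a vector invisible to both, and let $S$ be the shift. The restriction of this vector to $I$ extends to two sequences on $\mathbb Z$, annihilated by $(S^{K_1}-1)^2$ and $(S^{K_2}-1)^2$ respectively. Their difference satisfies the product recurrence, of order at most $N$, and vanishes on $I$, so it is zero. The common sequence is then annihilated by the greatest common divisor $(S-1)^2$. This argument concerns uniqueness only and says nothing about noise.

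The constants have not been optimized, and the theorems give no useful numerical value for $N=128$. We have not determined the best order when $q$ is close to, or larger than, $\sqrt N$. For medians, early stopping, or weights depending on the data, we have proved only the bound of order $q^{-1/2}$ in proposition 3.1.

## Appendix

Here we prove lemma 5.2. Up to (A2) the argument is Wolke's [8, 9]. The refinement is the bound (A3).

We use the Brun–Titchmarsh inequality [12]: for $x>0$ and $L>d$, a reduced class modulo $d$ contains at most $2L/(\varphi(d)\log(L/d))$ primes in $(x,x+L]$. We also use the classical bounds $|\mathcal P|\ge cQ/\log Q$ and $d/\varphi(d)\le C\log\log(3d)$ [11, chapter 2].

Fix a real number $\theta$. We must count the pairs $(p,b)$ with $p\in\mathcal P$, $b\in\mathbb Z$, $p\nmid b$ and $|b/p-\theta|\le1/N$. By Dirichlet's approximation theorem,

$$\theta=\frac kd+\beta,\qquad(k,d)=1,\qquad1\le d\le\sqrt N,\qquad|\beta|\le\frac1{d\sqrt N}.$$

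Put $\gamma=\max\{|\beta|,1/N\}$, so that $\gamma\le1/(d\sqrt N)$.

To a pair $(p,b)$ associate the integer $m=bd-kp$. The numbers $m$ and $p$ determine $b$. Since $p\ge Q>\sqrt N\ge d$ and $p\nmid b$, we have $m\ne0$ and $(m,d)=1$. Furthermore

$$|m-pd\beta|\le2Qd/N,\qquad\text{hence}\qquad|m|\le V:=4Qd\gamma. \tag{A1}$$

For a given $m$, the prime $p$ lies in one reduced class modulo $d$. It also lies in an interval of length at most $L:=4Q/(N\gamma)$. This follows from (A1) when $\gamma=|\beta|$, and from $p\in[Q,2Q]$ otherwise. Since

$$L/d\ge4\sqrt N/q\ge4N^{\delta/6},$$

the Brun–Titchmarsh inequality, applied with length $2L$, bounds the number of pairs by

$$\frac{C_\delta LT}{\varphi(d)\log N},\qquad T=\#\{1\le m\le V:(m,d)=1\}. \tag{A2}$$

We claim that

$$T\le CV\,\frac{\varphi(d)}d\,\log\log q. \tag{A3}$$

If $d\le q^2$, this follows from $T\le V$ and $d/\varphi(d)\le C\log\log q$.

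If $d>q^2$, then $V\ge4d/q\ge4\sqrt d$. Let $\omega(d)$ be the number of distinct prime factors of $d$. Inclusion and exclusion give $T\le V\varphi(d)/d+2^{\omega(d)}$. Moreover

$$2^{\omega(d)}\frac d{\varphi(d)}\le4^{\omega(d)}\le C\sqrt d\le CV,$$

where the middle inequality holds because $4\le\sqrt p$ for all $p\ge17$. So (A3) holds in this case too.

Finally, $LV/d=16Q/q$. By (A2) and (A3), the number of pairs is at most

$$\frac{C_\delta Q\log\log q}{q\log N}\le C_\delta|\mathcal P|\frac{\log\log q}q .\qquad\square$$
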